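# The Worst-Case Data-Generating Probability Measure of a Learning Algorithm: An Exact Uniqueness Threshold and a Phase Transition for the Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the worst-case data-generating probability measure is extended from fixed models to arbitrary learning algorithms, which are trained and tested on data drawn from that measure. Although the underlying maximization is no longer concave, a solution exists at every relative entropy radius under an exponential moment condition. Apart from a saturated case, every solution is a self-consistent Gibbs probability measure. Uniqueness is guaranteed if and only if the temperature of this measure is at least a critical value $\kappa$, which is zero for a fixed model. For algorithms trained on $n$ data points, $\kappa\le\sqrt{n(n+1)/2}$, and this order is optimal. For the Gibbs algorithm with parameter $\lambda$, the largest possible value of $\kappa$ is shown to be
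$$\min\Big\{n,\ \frac{(1-2\lambda)_+^3}{\lambda^2}+\frac{1}{n^2\lambda^3}\Big\}$$
up to universal constant factors, for all $n$ and $\lambda$. In particular, a phase transition occurs exactly at $\lambda=1/2$.

## 1 Introduction

The performance of a learning algorithm depends on a data-generating probability measure that is known only approximately. A natural object of study is therefore the least favorable measure near a given reference. Zou, Perlaza, Esnaola, and Altman (2024a, Theorem 1) considered this question for a fixed model and a relative entropy ball. They identified the maximizer of the expected loss, when it exists, as a unique Gibbs probability measure.

For an algorithm, the data-generating measure acts twice: it produces the test point, and it produces the training dataset from which the model is chosen. The worst case for one model need not be the worst case for an algorithm that can respond by choosing another. The expected loss becomes a polynomial of degree up to $n+1$ in the measure, and the convexity argument behind uniqueness is lost. This work determines when uniqueness nevertheless holds.

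### 1.1 Related Works

The fixed-model problem is completely understood. Breuer and Csiszár (2016) solved it, including the cases in which the maximizer is not a Gibbs measure or does not exist. Zou et al. (2024b) studied both its constrained and regularized forms in statistical learning. The method of gaps (Perlaza and Zou 2024; Perlaza 2026) uses the fixed-model solution to express the generalization error of arbitrary algorithms. The worst case in those expressions is still taken one model at a time.

The closest earlier result is due to Lam (2016), who maximized the expectation of a function of several independent and identically distributed (i.i.d.) variables over a relative entropy ball. Proposition 5.1 of the arXiv version shows, by a contraction argument, that the regularized problem has a unique solution when the multiplier is sufficiently large, and that this solution satisfies a fixed-point equation. That equation is (6) below. Lam allows more general unbounded costs than those considered here, but the proposition does not specify the threshold, and it is used for radii tending to zero. Ghosh and Lam (2019) developed a stochastic Frank–Wolfe method for such nonconvex problems. Self-consistent Gibbs measures also appear in mean-field optimization (Nitanda, Wu, and Suzuki 2022; Chizat 2022), where uniqueness comes from convexity of the objective.

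Several tools used below have precedents. Comparing the curvature of a function with that of entropy is known as relative smoothness (Bauschke, Bolte, and Teboulle 2017; Lu, Freund, and Nesterov 2018). The orthogonality estimate in Theorem 5 is of the kind used by Roos (2010) for products of signed measures, and the constant in its lower bound is familiar from Poisson approximation (Roos 2001). Maurer and Pontil (2018) bounded the absolute first- and second-order effects of data points on the Gibbs algorithm. The phase transition found here depends on the signs of these effects.

### 1.2 Contributions

The first contribution is the existence and Gibbs form of the worst-case measure of an algorithm at every radius (Theorem 1), together with an exact sensitivity identity (Theorem 2). These follow by combining standard compactness and duality arguments.

The second contribution replaces the condition "sufficiently large" by a necessary and sufficient one. At or above a critical temperature, the worst-case measure is unique (Theorem 3). At every lower temperature, uniqueness fails for some instance (Theorem 4). The largest critical temperature among all algorithms is determined within an asymptotic factor of $1.29$ (Theorem 5).

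The final and main contribution is the order of the critical temperature of the Gibbs algorithm, with matching upper and lower bounds for all sample sizes and all values of its parameter (Theorem 6). This gives a quantitative link between the Gibbs measure on the models and the Gibbs measure on the data, a direction proposed by Zou et al. (2024a).

### 1.3 Notation

The relative entropy is denoted by $D(P\|Q)$, the $N$-fold product of $P$ by $P^N$, and $\max\{x,0\}$ by $x_+$. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences. The constants implicit in $O(\cdot)$ are also universal. The Donsker–Varadhan inequality is used in the following form: for measurable $\psi\ge0$ and $t>0$,
$$t\int\psi\,\mathrm dP\le D(P\|Q)+\log\int e^{t\psi}\,\mathrm dQ.\tag{1}$$

## 2 Problem Formulation

Let $\mathcal M$ be a measurable space of models, and let $\mathcal Z=\mathcal X\times\mathcal Y$ be a measurable space of data points in which singletons are measurable. The loss is assumed to have the form
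$$\ell(\theta,z)=b(z)+g(\theta,z),\tag{2}$$
with measurable functions $b:\mathcal Z\to[0,\infty)$ and $g:\mathcal M\times\mathcal Z\to[0,1]$. The function $b$ is called the *baseline* and may be unbounded. This form covers:

- all losses with values in $[0,1]$, by taking $b=0$;
- a fixed model $\theta$ with an arbitrary finite loss, by taking $g=0$ and $b=\ell(\theta,\cdot)$;
- the absolute error with predictions in $[0,1]$ and arbitrary real labels.

Other bounded ranges for $g$ are handled by rescaling.

An algorithm is a Markov kernel $P_{\Theta|\boldsymbol Z}$ from $\mathcal Z^n$ to $\mathcal M$, with $n\ge1$. Let
$$h(z_0,\dots,z_n)=\int g(\theta,z_0)\,\mathrm dP_{\Theta|\boldsymbol Z=(z_1,\dots,z_n)}(\theta)\in[0,1].$$
When the training points and the test point are i.i.d. according to $P$, the expected loss of the algorithm is
$$R(P)=\int b\,\mathrm dP+F(P),\qquad F(P)=\int h\,\mathrm dP^{n+1}.\tag{3}$$

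## 3 The Worst-Case Optimization Problem

Given a reference probability measure $P_S$ and a radius $\gamma>0$, the problem of interest is
$$\max_P\ R(P)\quad\text{s.t.}\quad D(P\|P_S)\le\gamma.\tag{4}$$
Its optimal value is denoted by $V(\gamma)$. Its regularized form, at temperature $\beta>0$, is
$$\max_{P:\,D(P\|P_S)<\infty}\ R(P)-\beta D(P\|P_S).\tag{5}$$

Throughout, $\int e^{tb}\,\mathrm dP_S$ is assumed to be finite for some $t>0$. Otherwise $V(\gamma)=\infty$ for all $\gamma>0$ (Breuer and Csiszár 2016, Proposition 2 of the arXiv version). By (1), $R(P)$ is finite whenever $D(P\|P_S)$ is. The baseline is said to be *light-tailed* if the integral is finite for all $t>0$.

### 3.1 The Solution

The role of the loss of a fixed model is now played by the *effective loss*
$$\psi_P=b+\varphi_P,\qquad \varphi_P(z)=\sum_{i=0}^n\mathbb E\,h(Z_0,\dots,Z_{i-1},z,Z_{i+1},\dots,Z_n),$$
where the $Z_j$ are i.i.d. according to $P$. The term $i=0$ accounts for $z$ as a test point, and the other terms account for its effect on training.

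**Definition 1.** A probability measure $P$ with $D(P\|P_S)<\infty$ is *self-consistent at temperature* $\beta>0$ if $J=\log\int e^{\psi_P/\beta}\,\mathrm dP_S$ is finite and
$$\frac{\mathrm dP}{\mathrm dP_S}(z)=\exp\Big(\frac{\psi_P(z)}{\beta}-J\Big).\tag{6}$$
It is *saturated* if $\psi_P$ equals its $P_S$-essential supremum $P$-almost surely.

**Theorem 1.** *For every algorithm, the following statements hold.*

*(a) If the baseline is light-tailed, then (4) has a solution for every $\gamma>0$, and (5) has a solution for every $\beta>0$.*

*(b) Every solution to (5) is self-consistent at temperature $\beta$.*

*(c) Every solution $P$ to (4) is either saturated, or self-consistent at some temperature $\beta>0$ with $D(P\|P_S)=\gamma$.*

*Proof.* See Appendix A. ∎

The saturated alternative is needed even for a fixed model, as a constant loss shows. The new difficulty is that self-consistent solutions need not be unique.

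**Example 1.** Let $n=1$ and $\mathcal Z=\mathcal M=\{0,1\}$, with the zero-one loss, and let the algorithm output $1-z_1$. Then $R(P)=p^2+(1-p)^2$, where $p=P(\{1\})$. If $P_S$ is uniform and $0<\gamma<\log2$, then (4) has exactly two solutions. Both are self-consistent at temperature $2(2p-1)/\log\frac{p}{1-p}$, which tends to $1$ as $\gamma\to0$.

### 3.2 The Critical Temperature

For a bounded measurable function $f$ with $\int f\,\mathrm dP=0$, let
$$H(P,f)=\frac{\mathrm d^2}{\mathrm dt^2}F\big((1+tf)P\big)\Big|_{t=0}=\mathbb E\Big[h(Z_0,\dots,Z_n)\sum_{i\ne j}f(Z_i)f(Z_j)\Big].\tag{7}$$

**Definition 2.** The *critical temperature* $\kappa$ is the smallest nonnegative number such that $H(P,f)\le\kappa\int f^2\,\mathrm dP$ for all such pairs $(P,f)$.

The number $\kappa$ is finite because $h$ is bounded. It depends on the algorithm and on $g$, but not on $b$ or $P_S$. It controls the error made by linearizing $F$, namely
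$$B(P,P')=F(P)-F(P')-\int\varphi_{P'}\,\mathrm d(P-P').$$

**Lemma 1.** *If $D(P\|P')<\infty$, then $B(P,P')\le\kappa D(P\|P')$. The inequality is strict if $\kappa>0$ and $P\ne P'$.*

*Proof.* Let $x=\mathrm dP/\mathrm dP'-1$, $P_t=(1+tx)P'$, and $f_t=x/(1+tx)$. For $t\in(0,1)$, the function $f_t$ is bounded and $f_tP_t=P-P'$. Hence
$$\frac{\mathrm d^2}{\mathrm dt^2}F(P_t)=H(P_t,f_t)\le\kappa I(t),\qquad I(t)=\int\frac{x^2}{1+tx}\,\mathrm dP'.$$
Multiply by $1-t$ and integrate over $(0,1)$. The left-hand side gives $B(P,P')$. The right-hand side gives $\kappa D(P\|P')$, because
$$\int_0^1\frac{(1-t)x^2}{1+tx}\,\mathrm dt=(1+x)\log(1+x)-x.$$
If $\kappa>0$, equality would force $I$ to be a polynomial on $(0,1)$, since $F(P_t)$ is one. This is impossible for $P\ne P'$, as $I^{(2k)}(t)=(2k)!\int f_t^{2k+2}\,\mathrm dP_t>0$ for all $k$. ∎

## 4 Analysis of the Expected Loss

### 4.1 Sensitivity

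The following theorem describes how the expected loss of an algorithm changes under a deviation from a self-consistent measure.

**Theorem 2 (Sensitivity).** *Let $P^\star$ be self-consistent at temperature $\beta$. For all $P$ with $D(P\|P_S)<\infty$,*
$$R(P)-R(P^\star)=\beta\big(D(P\|P_S)-D(P\|P^\star)-D(P^\star\|P_S)\big)+B(P,P^\star).\tag{8}$$

*Proof.* By (6), $\beta D(P\|P^\star)=\beta D(P\|P_S)-\int\psi_{P^\star}\,\mathrm dP+\beta J$, and all terms are finite by (1). Subtract the same identity for $P=P^\star$, and use $R(P)-R(P^\star)=\int\psi_{P^\star}\,\mathrm d(P-P^\star)+B(P,P^\star)$. ∎

For a fixed model, $B=0$ and (8) reduces to Theorem 2 of Zou et al. (2024a).

### 4.2 Uniqueness

Lemma 1 allows the last term in (8) to be absorbed by $-\beta D(P\|P^\star)$, which leads to the following theorem.

**Theorem 3 (Uniqueness).**

*(a) Let $P^\star$ be self-consistent at a positive temperature $\beta\ge\kappa$. Then $P^\star$ is the only self-consistent measure at that temperature, the unique solution to (5), and the unique solution to (4) with $\gamma=D(P^\star\|P_S)$. Every $P$ feasible in (4) satisfies*
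$$R(P^\star)-R(P)\ge(\beta-\kappa)D(P\|P^\star).$$

*(b) Let the baseline be light-tailed. Then a self-consistent measure $P_\beta$ exists for every $\beta>\kappa$. Let $\gamma_c=\sup_{\beta>\kappa}D(P_\beta\|P_S)$. For every $\gamma\in(0,\gamma_c)$, the problem in (4) has a unique solution, which is $P_\beta$ for some $\beta>\kappa$. Moreover, $\gamma<\gamma_c$ whenever*
$$V(\gamma')-V(\gamma)>\kappa\gamma'\quad\text{for some }\gamma'>\gamma.\tag{9}$$

*Proof.* See Appendix B. ∎

For a fixed model, $\kappa=0$ and $\psi_P=\ell(\theta,\cdot)$. Theorems 1 and 3 thus contain Theorem 1 of Zou et al. (2024a), with the saturated case made explicit. The condition $\beta\ge\kappa$ cannot be weakened for any algorithm, as shown next.

**Theorem 4 (Converse).** *Fix an algorithm and a function $g$, and let $0<\beta<\kappa$.*

*(a) For every baseline, including $b=0$, there is a finitely supported $P_S$ for which (5) has at least two solutions.*

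*(b) There are a bounded baseline, a finitely supported $P_S$, and a radius $\gamma>0$ for which (4) has two distinct solutions, both self-consistent at temperature $\beta$.*

*Proof.* See Appendix C. ∎

Changing the baseline, as in part (b), does not affect comparisons between models. In particular, it changes neither empirical risk minimization nor the Gibbs algorithm.

## 5 Analysis of the Critical Temperature

### 5.1 Arbitrary Algorithms

Bounding the $n(n+1)$ terms in (7) separately gives a threshold of order $n^2$. The correct order is $n$.

**Theorem 5.** *Every algorithm satisfies $\kappa\le\sqrt{n(n+1)/2}\le n$. There are algorithms with binary data and $\{0,1\}$-valued losses for which $\kappa\ge\big(\frac{3}{2e}-o(1)\big)n$ as $n\to\infty$.*

*Proof.* Let $\int f^2\,\mathrm dP=1$ and $U=\sum_{i\ne j}f(Z_i)f(Z_j)$. The products indexed by distinct unordered pairs are centered and orthonormal, so $\mathbb EU=0$ and $\mathbb EU^2=2n(n+1)$. Therefore
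$$H(P,f)=\mathbb E\big[(h-\tfrac12)U\big]\le\tfrac12\sqrt{2n(n+1)}.$$

For the lower bound, let $\mathcal Z=\{0,1\}$, let the algorithm output $\theta=\sum_{i=1}^nz_i$, and let $g(\theta,z)=\mathbf 1\{\theta+z\notin\{1,2\}\}$. With $N=n+1$ and $p=P(\{1\})=t/N$,
$$F=1-t\Big(1-\frac tN\Big)^{N-1}-\frac{N-1}{2N}\,t^2\Big(1-\frac tN\Big)^{N-2}.$$
These polynomials converge locally uniformly on $\mathbb C$, and hence together with their derivatives, to $1-e^{-t}(t+t^2/2)$. The second derivative of the limit at $t=1$ is $3/(2e)$. Evaluating $\kappa\ge p(1-p)\,\mathrm d^2F/\mathrm dp^2$ at $p=1/N$ completes the proof. ∎

For $n=1$, the upper bound is attained by Example 1.

### 5.2 The Gibbs Algorithm

Given a probability measure $Q$ on $\mathcal M$ and $\lambda>0$, the Gibbs algorithm is defined by
$$\frac{\mathrm dP^{(Q,\lambda)}_{\Theta|\boldsymbol Z=\boldsymbol z}}{\mathrm dQ}(\theta)\propto\exp\Big(-\frac1{n\lambda}\sum_{i=1}^n\ell(\theta,z_i)\Big).$$
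The baseline cancels in the normalization. Let
$$\rho(n,\lambda)=\min\Big\{n,\ \frac{(1-2\lambda)_+^3}{\lambda^2}+\frac1{n^2\lambda^3}\Big\}.$$

**Theorem 6 (Critical Temperature of the Gibbs Algorithm).** *There are universal constants $c,C>0$ such that the following holds for all $n\ge1$ and $\lambda>0$.*

*(a) For all spaces $\mathcal M$ and $\mathcal Z$, all losses of the form (2), and all $Q$, the Gibbs algorithm satisfies $\kappa\le C\rho(n,\lambda)$.*

*(b) For models $\theta\in\{0,1\}$, labels $y\in\{0,\frac12,1\}$, and the loss $|y-\theta|$, there is a measure $Q$ for which $\kappa\ge c\rho(n,\lambda)$.*

*Proof.* See Appendix D for part (a) and Appendix E for part (b). ∎

The theorem distinguishes three regimes.

| Parameter | Order of the largest critical temperature |
|---|---|
| $\lambda\ge1/2$ | $n^{-2}\lambda^{-3}$ |
| $1/4\le\lambda<1/2$ | $(1-2\lambda)^3+n^{-2}$ |
| $\lambda<1/4$ | $\min\{n,\lambda^{-2}\}$ |

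For $\lambda\ge1/2$, uniqueness holds at any given temperature $\beta$ once $n^2\ge C/(\beta\lambda^3)$, regardless of the dimension, the prior, and the reference measure. For each $\lambda<1/2$, there is an interval of temperatures on which uniqueness can fail at every sample size. The largest critical temperature is positive for all finite $n$ and $\lambda$, so uniqueness at all temperatures, which holds for a fixed model, never extends in full.

Combining Theorem 6 with (9) gives a statement in terms of the radius.

**Corollary 1.** *Consider the Gibbs algorithm with $\lambda\ge1/2$ and a light-tailed baseline. The problem in (4) has a unique solution, which satisfies (6), whenever $V(\gamma')-V(\gamma)>C\gamma'/(n^2\lambda^3)$ for some $\gamma'>\gamma$. If $P_S$ is the empirical measure of $k\ge2$ data points, this holds whenever*
$$V(\gamma)<\max_{P\ll P_S}R(P)-\frac{C\log k}{n^2\lambda^3}.$$

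*Proof.* The first claim is immediate. For the second, take $\gamma'=\log k$ and note that $D(P\|P_S)\le\log k$ for all $P\ll P_S$. ∎

## 6 Conclusions and Final Remarks

The Gibbs description of the worst-case data-generating measure extends from fixed models to learning algorithms, with the loss replaced by the effective loss. Its uniqueness is governed exactly by a critical temperature. For the Gibbs algorithm, the largest critical temperature decays as $n^{-2}$ when $\lambda\ge1/2$ and stays bounded away from zero when $\lambda<1/2$.

The analysis requires the model-dependent part of the loss to be bounded, and the constants in Theorem 6 have not been optimized. The best asymptotic constant in Theorem 5 lies between $3/(2e)$ and $1/\sqrt2$ and is not determined here.

## Appendix A: Proof of Theorem 1

Write $D(P)=D(P\|P_S)$, and identify measures with their densities with respect to $P_S$.

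**Compactness.** Each ball $\{D\le\gamma\}$ is convex, closed in $L^1(P_S)$, and uniformly integrable. By the Dunford–Pettis and Eberlein–Šmulian theorems, it is weakly sequentially compact. Since all balls are weakly closed, $D$ is weakly lower semicontinuous.

**Continuity of $R$ on a ball.** Let $p_k\to p$ weakly within a ball. The claim is that $\int G\,\mathrm dP_k^j\to\int G\,\mathrm dP^j$ for every $j$ and every measurable $G:\mathcal Z^j\to[0,1]$. For $j=1$, this is weak convergence. If the claim holds for $j-1$, then $G_k(z)=\int G(z,\cdot)\,\mathrm dP_k^{j-1}$ converges pointwise to $G_\infty(z)=\int G(z,\cdot)\,\mathrm dP^{j-1}$. For every $L>0$,
$$\int|G_k-G_\infty|\,p_k\,\mathrm dP_S\le L\int|G_k-G_\infty|\,\mathrm dP_S+\int_{\{p_k>L\}}p_k\,\mathrm dP_S.$$
By dominated convergence and uniform integrability, the left-hand side tends to zero. Since $\int G_\infty\,\mathrm dP_k\to\int G_\infty\,\mathrm dP$, the claim follows. Thus $F(P_k)\to F(P)$.

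If $b$ is light-tailed, then (1) gives, for all $t>0$,
$$\sup_{D(P)\le\gamma}\int b\mathbf 1_{\{b>L\}}\,\mathrm dP\le\frac1t\Big(\gamma+\log\int e^{tb\mathbf 1_{\{b>L\}}}\,\mathrm dP_S\Big).$$
The right-hand side tends to $\gamma/t$ as $L\to\infty$, and $t$ is arbitrary. Hence $\int b\,\mathrm dP_k\to\int b\,\mathrm dP$, and $R(P_k)\to R(P)$.

**Part (a).** Existence for (4) follows from compactness and continuity. For (5), inequality (1) gives
$$R(P)-\beta D(P)\le1+\frac\beta2\log\int e^{2b/\beta}\,\mathrm dP_S-\frac\beta2D(P).$$
A maximizing sequence therefore stays in a ball, and any weak subsequential limit is a solution.

**Part (b).** Let $P^\star$ solve (5), and put $\psi=\psi_{P^\star}$. For $D(P)<\infty$, let $P_t=(1-t)P^\star+tP$. Optimality and the convexity of $D$ give $R(P_t)-R(P^\star)\le\beta t(D(P)-D(P^\star))$. Dividing by $t$ and letting $t\downarrow0$ yields
$$\int\psi\,\mathrm dP-\beta D(P)\le\int\psi\,\mathrm dP^\star-\beta D(P^\star).\tag{10}$$
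For $P\propto e^{\psi/\beta}\mathbf 1_{\{\psi\le L\}}P_S$, the left-hand side equals $\beta\log\int_{\{\psi\le L\}}e^{\psi/\beta}\,\mathrm dP_S$. Letting $L\to\infty$ shows that $J$ is finite and that the right-hand side of (10) is at least $\beta J$. That side also equals $\beta J-\beta D(P^\star\|e^{\psi/\beta-J}P_S)$. The last relative entropy must vanish, which is (6).

**Part (c).** Let $P^\star$ solve (4), and put $\psi=\psi_{P^\star}$. Differentiating along feasible segments shows that $P^\star$ maximizes $\int\psi\,\mathrm dP$ over the ball. The function $\nu(x)=\sup_{D(P)\le x}\int\psi\,\mathrm dP$ is finite, concave, and nondecreasing on $[0,\infty)$. It thus has a supergradient $\beta\ge0$ at $\gamma$, and
$$\int\psi\,\mathrm dP\le\int\psi\,\mathrm dP^\star+\beta(D(P)-\gamma)\qquad\text{whenever }D(P)<\infty.$$
If $\beta>0$, the choice $P=P^\star$ gives $D(P^\star)=\gamma$. Then (10) holds, and (6) follows as in part (b). If $\beta=0$, take $P=P_S(\,\cdot\mid\psi>a)$ for each $a$ below the essential supremum of $\psi$. This gives $\int\psi\,\mathrm dP^\star\ge\operatorname{ess\,sup}\psi$, so $P^\star$ is saturated. ∎

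## Appendix B: Proof of Theorem 3

**Part (a).** By Theorem 2,
$$\big[R(P^\star)-\beta D(P^\star)\big]-\big[R(P)-\beta D(P)\big]=\beta D(P\|P^\star)-B(P,P^\star).$$
By Lemma 1, the right-hand side is at least $(\beta-\kappa)D(P\|P^\star)$. It is strictly positive for $P\ne P^\star$, because either $\beta>\kappa$ or $\beta=\kappa>0$. Thus $P^\star$ is the unique solution to (5). The same argument applies to any self-consistent measure at temperature $\beta$, so there is only one. The assertions about (4) follow by using $D(P)\le D(P^\star)$.

**Part (b).** The existence of $P_\beta$ follows from Theorem 1. Put $\gamma(\beta)=D(P_\beta)$. Adding the optimality inequalities at two temperatures shows that $\gamma(\cdot)$ is nonincreasing. Comparing $P_\beta$ with $P_S$ and using (1) gives
$$\beta\gamma(\beta)\le R(P_\beta)\le1+\gamma(\beta)+\log\int e^b\,\mathrm dP_S,$$
so $\gamma(\beta)\to0$ as $\beta\to\infty$.

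The optimal value $\Phi(\beta)$ of (5) is finite and convex in $\beta$, and hence continuous. Let $\beta_k\to\beta>\kappa$. The measures $P_{\beta_k}$ lie in a common ball. By Appendix A, each weak subsequential limit solves (5) at temperature $\beta$, and therefore equals $P_\beta$. It follows that
$$\beta_k\gamma(\beta_k)=R(P_{\beta_k})-\Phi(\beta_k)\longrightarrow\beta\gamma(\beta).$$
Thus $\gamma(\cdot)$ is continuous and takes every value in $(0,\gamma_c)$. Part (a) gives uniqueness at these radii.

Finally, suppose that $\gamma\ge\gamma_c$. For all $\beta>\kappa$ and all $\gamma'$,
$$V(\gamma)\ge R(P_\beta)\ge\Phi(\beta)\ge V(\gamma')-\beta\gamma'.$$
Letting $\beta\downarrow\kappa$ shows that (9) fails. ∎

## Appendix C: Proof of Theorem 4

**Reduction to a finite set.** Choose $(P,f)$ with $H(P,f)>\beta\int f^2\,\mathrm dP$. Let $\hat P_k$ be the empirical measure of $k$ independent samples from $P$, and let $f_k=f-\int f\,\mathrm d\hat P_k$. For bounded measurable $G$, the average $\int G\,\mathrm d\hat P_k^{n+1}$ converges in probability to $\int G\,\mathrm dP^{n+1}$, since its bias and variance tend to zero. Hence $H(\hat P_k,f_k)\to H(P,f)$ and $\int f_k^2\,\mathrm d\hat P_k\to\int f^2\,\mathrm dP$ in probability. The measure $P$ may therefore be assumed to have a finite support $\mathcal S$.

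**Two maximizers.** This step is the classical common-tangent construction. On the simplex over $\mathcal S$, let
$$U(p)=F(p)-\beta\sum_{z\in\mathcal S}p(z)\log p(z),$$
and let $\hat U$ be its least concave majorant. The second derivative of $U$ at $P$ in the direction $fP$ is positive, so $\hat U(P)>U(P)$. By compactness and Carathéodory's theorem, there is a finite convex combination $P=\sum_i\alpha_iP_i$, with positive weights, such that $\hat U(P)=\sum_i\alpha_iU(P_i)$. At least two of the $P_i$, say $P_1$ and $P_2$, are distinct.

Let $-\eta$ be a supergradient of $\hat U$ at the relative interior point $P$. Then $U(p)+\eta\cdot p\le\hat U(P)+\eta\cdot P$ for all $p$. Averaging over the $P_i$ shows that equality holds at each of them. Thus $P_1$ and $P_2$ both maximize $U(p)+\eta\cdot p$. Both have full support in $\mathcal S$, because $F$ is a polynomial and entropy has infinite inward slope at the boundary.

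**Part (a).** Given $b$, take $P_S\propto e^{(\eta-b)/\beta}$ on $\mathcal S$. The objective in (5) is then $U(p)+\eta\cdot p$ plus a constant.

**Part (b).** As $P_S$ moves along the segment from $P_1$ to $P_2$, the continuous function $D(P_1\|P_S)-D(P_2\|P_S)$ changes sign. Choose $P_S$ at a zero, and let $\gamma>0$ be the common relative entropy. On $\mathcal S$, let $b$ be $\eta-\beta\log P_S$ plus a constant that makes it nonnegative, and let $b=0$ elsewhere.

Both $P_1$ and $P_2$ then solve (5), so they are self-consistent by Theorem 1(b). Every $p$ feasible in (4) satisfies
$$R(p)\le R(P_i)+\beta\big(D(p\|P_S)-\gamma\big)\le R(P_i).$$
Hence both solve (4). ∎

## Appendix D: Proof of Theorem 6(a)

In this appendix and the next, let
$$\tau=\frac1\lambda,\qquad\varepsilon=\frac\tau n,\qquad\delta=\Big(1-\frac2\tau\Big)_+,\qquad\text{so that}\qquad\rho=\min\{n,\ \tau^2\delta^3+\tau\varepsilon^2\}.$$
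Theorem 5 gives $\kappa\le n$. If $\varepsilon>2$, then $\tau\varepsilon^2=n\varepsilon^3>n$ and $\rho=n$. It therefore suffices to prove $\kappa\le C(\tau^2\delta^3+\tau\varepsilon^2)$ for $\varepsilon\le2$.

The proof expands $H(P,f)$ in $\varepsilon$. The first-order error is bounded in a weighted norm that allows it to be absorbed by the negative part of the leading term.

**Step 1: Reduction to two training points.** Fix $P$ and a bounded $f$ with mean zero and variance one. Write $f_i=f(Z_i)$, and define the following functions on $\mathcal M$:
$$r=\mathbb E\,g(\cdot,Z_0),\qquad u=\mathbb E[f_0\,g(\cdot,Z_0)],\qquad\xi_i=g(\cdot,Z_i)-r,\qquad v=r(1-r).$$
Then $|\xi_i|\le1$, $\mathbb E\xi_i^2\le v$, and $\mathbb E[f_i\xi_i]=u$. By the Cauchy–Schwarz inequality, for all $i$ and $j$,
$$\mathbb E|f_j\xi_i|\le\sqrt v\qquad\text{and}\qquad|u|\le\sqrt v.\tag{11}$$

For $n\ge2$, condition on $Z_3,\dots,Z_n$, and define the probability measure
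$$W\propto\exp\Big(-2\varepsilon r-\varepsilon\sum_{i\ge3}g(\cdot,Z_i)\Big)Q.$$
For $n=1$, let $W\propto e^{-\varepsilon r}Q$ and $\xi_2=0$. In the rest of this appendix, $\mathbb E$ integrates over $Z_1$ and $Z_2$ only.

For a bounded function $s$ on $\mathcal M$, let $K_j^s$ denote the joint cumulant of order $j$ under the probability measure $W_s\propto e^{-s}W$. In particular, $K_1^s$ is the mean. Cumulants are multilinear, are invariant under adding constants to their arguments when $j\ge2$, and satisfy
$$\frac{\mathrm d}{\mathrm dt}K_j^{s+ta}(\phi_1,\dots,\phi_j)=-K_{j+1}^{s+ta}(\phi_1,\dots,\phi_j,a).\tag{12}$$

The Gibbs algorithm samples from $W_{\varepsilon(\xi_1+\xi_2)}$ and is symmetric in the training points. Separate the pairs in (7) according to whether they contain the test index $0$. This shows that $H(P,f)$ is the average over $Z_3,\dots,Z_n$ of
$$T=2n\,\mathbb E\big[f_1K_1^{\varepsilon(\xi_1+\xi_2)}(u)\big]+n(n-1)\,\mathbb E\big[f_1f_2K_1^{\varepsilon(\xi_1+\xi_2)}(r)\big].\tag{13}$$
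The second term is absent for $n=1$. It suffices to bound $T$ uniformly in $W$.

**Step 2: A weighted estimate.** Write $\langle\phi\rangle=\int\phi\,\mathrm dW$ and $\tilde\phi=\phi-\langle\phi\rangle$. Define
$$q=\min\{1,\ 1-r+\langle r\rangle\},\qquad\Lambda=\langle q\,\tilde u^2\rangle.$$
Since $v\le1-r$, $\langle v\rangle\le\langle r\rangle$, and $v\le1/4$, it holds that $v+\langle v\rangle\le q$. Together with (11), this gives
$$\tilde r\le1-q,\qquad\tilde u^2\le2q,\qquad\sqrt v+\langle\sqrt v\rangle\le\sqrt{2q}.\tag{14}$$

All tilts used below have the form $s=a_1\xi_1+a_2\xi_2$ with $a_1,a_2\in[0,\varepsilon]$. Thus $|s|\le4$ and $\mathrm dW_s/\mathrm dW\le e^8$.

Consider a cumulant $K^s$ of order three or four whose arguments are $u$, one of the $\xi_i$, and further functions bounded by one. Replace $u$ by $\tilde u$, and expand the cumulant as a sum over partitions of products of moments. In each partition, $\tilde u$ and the distinguished $\xi_i$ lie either in the same block or in different blocks. Therefore
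$$\sup_s|K^s|\le C\big(\langle|\tilde u||\xi_i|\rangle+\langle|\tilde u|\rangle\langle|\xi_i|\rangle\big).$$
By (11), (14), and the Cauchy–Schwarz inequality, for $j\in\{1,2\}$,
$$\mathbb E\Big[|f_j|\sup_s|K^s|\Big]\le C\big\langle|\tilde u|\,(\sqrt v+\langle\sqrt v\rangle)\big\rangle\le C\sqrt\Lambda.\tag{15}$$

**Step 3: Expansion of (13).** Apply Taylor's formula to $t\mapsto K_1^{t(\xi_1+\xi_2)}(u)$ on $[0,\varepsilon]$. By (12), its second derivative is a sum of at most four cumulants covered by (15). Since $\mathbb Ef_1=0$, $\mathbb E[f_1\xi_1]=u$, and $\mathbb E[f_1\xi_2]=0$,
$$\mathbb E\big[f_1K_1^{\varepsilon(\xi_1+\xi_2)}(u)\big]=-\varepsilon\langle\tilde u^2\rangle+O(\varepsilon^2\sqrt\Lambda).\tag{16}$$

For the second term, the function $(a_1,a_2)\mapsto\mathbb E[f_1f_2K_1^{a_1\xi_1+a_2\xi_2}(r)]$ vanishes on both axes. Its value at $(\varepsilon,\varepsilon)$ is thus the integral over $[0,\varepsilon]^2$ of its mixed derivative
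$$M(a_1,a_2)=\mathbb E\big[f_1f_2K_3^{a_1\xi_1+a_2\xi_2}(r,\xi_1,\xi_2)\big].$$
The mixed derivative of $M$ involves a fifth cumulant of functions bounded by one, and $\mathbb E|f_1f_2|\le1$. Hence
$$M(a_1,a_2)=M(a_1,0)+M(0,a_2)-M(0,0)+O(\varepsilon^2).$$

When $a_2=0$, the tilt does not depend on $Z_2$, so multilinearity gives
$$M(a_1,0)=\mathbb E\big[f_1K_3^{a_1\xi_1}(r,\xi_1,u)\big].$$
By (12) and (15), the derivative of this expression in $a_1$ is $O(\sqrt\Lambda)$. The same holds for $M(0,a_2)$. Moreover, $M(0,0)=K_3^0(r,u,u)=\langle\tilde r\tilde u^2\rangle$. Consequently,
$$\mathbb E\big[f_1f_2K_1^{\varepsilon(\xi_1+\xi_2)}(r)\big]=\varepsilon^2\big(\langle\tilde r\tilde u^2\rangle+O(\varepsilon\sqrt\Lambda+\varepsilon^2)\big).\tag{17}$$

Insert (16) and (17) into (13). Since $1-q\ge0$, (14) implies $(1-1/n)\tilde r\le1-q$. It follows that
$$T\le\tau(\tau-2)\langle\tilde u^2\rangle-\tau^2\Lambda+C(\tau+\tau^2)\varepsilon\sqrt\Lambda+C\tau^2\varepsilon^2.\tag{18}$$

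**Step 4: The case $\tau\le2$.** Since $\langle\tilde u^2\rangle\ge\Lambda$, the first two terms in (18) sum to at most $-2\tau\Lambda$. Maximizing a quadratic in $\sqrt\Lambda$ gives
$$T\le\tau\big(-2\Lambda+C\varepsilon\sqrt\Lambda+C\varepsilon^2\big)\le C\tau\varepsilon^2.$$

**Step 5: The case $\tau>2$.** Here $\tau(\tau-2)=\tau^2\delta$. Using half of $-\tau^2\Lambda$ to absorb the term in $\sqrt\Lambda$ gives
$$T\le\tau^2\big\langle(\delta-q/2)\tilde u^2\big\rangle+C\tau^2\varepsilon^2.$$
The integrand is nonpositive outside $\{q<2\delta\}$. On that set, (14) bounds it by $2q(\delta-q/2)\le\delta^2$.

Furthermore, $W(q<2\delta)\le4\delta$. This is trivial if $\delta>1/4$ or if the set is empty. Otherwise, $\langle r\rangle<2\delta$, and $r>1/2$ on the set, so Markov's inequality gives the bound. Thus
$$T\le4\tau^2\delta^3+C\tau^2\varepsilon^2.$$
If $\tau\le4$, then $\tau^2\varepsilon^2\le4\tau\varepsilon^2$. If $\tau>4$, then $\delta>1/2$ and $\tau^2\varepsilon^2\le4\tau^2\le32\tau^2\delta^3$. In both cases, $T\le C(\tau^2\delta^3+\tau\varepsilon^2)$. ∎

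## Appendix E: Proof of Theorem 6(b)

Identify the label $y$ with $z=1-2y\in\{-1,0,1\}$, which is the loss of model $1$ minus the loss of model $0$. Let $Q(\{1\})/Q(\{0\})=e^a$, where $a\in\mathbb R$ is to be chosen, and let $\sigma(x)=1/(1+e^{-x})$. With $m=\int z\,\mathrm dP$ and $\bar Z=\frac1n\sum_{i=1}^nZ_i$,
$$F(P)=\frac{1-m}{2}+m\,\mathbb E\,\sigma(a-\tau\bar Z).\tag{19}$$

**Step 1: A three-point construction.** Let $P$ be uniform and $a=-\tau-1$. Put
$$\chi(z)=\mathbb E\,\sigma\Big(a-\varepsilon z-\varepsilon\sum_{i=2}^nZ_i\Big).$$
Since $m=0$, differentiating (19) twice gives
$$H(P,f)=2n\int zf\,\mathrm dP\int\chi f\,\mathrm dP.$$
The functions $e_1=\sqrt{3/2}\,z$ and $e_2=(3z^2-2)/\sqrt2$ form an orthonormal basis of the centered functions. Let $\alpha_i=\int\chi e_i\,\mathrm dP$. The Euclidean norm $\|\alpha\|$ is the standard deviation of $\chi$, so $0<\|\alpha\|\le\min\{1,\varepsilon\}$. Maximizing over $f=e_1\cos t+e_2\sin t$ gives
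$$\kappa\ge n\sqrt{\tfrac23}\,\big(\alpha_1+\|\alpha\|\big)\ge\frac{n\alpha_2^2}{\sqrt6\,\|\alpha\|},\qquad\alpha_2=\frac{\chi(1)-2\chi(0)+\chi(-1)}{3\sqrt2}.\tag{20}$$
All arguments of $\sigma$ in the definition of $\chi$ lie in $[-2\tau-1,-1]$, where $\sigma''>0$.

If $\tau\le64$, then $\sigma''\ge c$ on this interval. Hence $\alpha_2\ge c\varepsilon^2$, and (20) yields
$$\kappa\ge cn\varepsilon^3=c\tau\varepsilon^2.\tag{21}$$
This proves the claim for $\tau\le2$.

If $\tau>64$ and $n<4096$, then $\varepsilon>1/64$. By convexity, every outcome of $Z_2,\dots,Z_n$ contributes nonnegatively to $\alpha_2$. Retaining only the outcome in which all of them equal $-1$ gives
$$3\sqrt2\,\alpha_2\ge3^{1-n}\big(\sigma(-1)-2\sigma(-1-\varepsilon)+\sigma(-1-2\varepsilon)\big)\ge c,$$
because the expression in parentheses is positive and increasing in $\varepsilon>0$. By (20), $\kappa\ge cn\ge c\rho$ in this case.

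**Step 2: Two-point measures.** For the remaining cases, let $P$ be supported on $\{-1,1\}$ with mean $m\in(-1,1)$. Write $A(m)=\mathbb E\,\sigma(a-\tau\bar Z)$ and $G(m)=mA(m)$. The choice $f=(z-m)/\sqrt{1-m^2}$ gives
$$\kappa\ge(1-m^2)\,G''(m).\tag{22}$$

**Step 3: The case $2<\tau\le64$.** Suppose first that $n\ge2$. Let $m_0=1-\delta/4$, choose $a$ such that $\sigma(a-\tau m_0)=\delta/8$, and put $s(x)=\sigma(a-\tau x)$. The bounds $|\sigma^{(k)}|\le C\sigma$ for $k\le4$ and $\sigma(t+x)\le e^{|x|}\sigma(t)$ imply that $|s^{(k)}|\le C\delta$ on $[-1,1]$ for $k\le4$.

Let $U_1,U_2$ be uniform on $[-1,1]$, independent of each other and of the data. For $k\in\{1,2\}$, let
$$Y_k=\frac1n\big(Z_1+\dots+Z_{n-k}+U_1+\dots+U_k\big).$$
Differentiating the product measure in $m$, and writing differences as integrals, gives
$$A'(m)=\mathbb E\,s'(Y_1),\qquad A''(m)=\Big(1-\frac1n\Big)\mathbb E\,s''(Y_2).$$
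Since $|\mathbb EY_k-m|\le2/n$ and $\mathbb E(Y_k-m)^2\le3/n$, Taylor's formula yields
$$G''(m_0)=2s'(m_0)+m_0s''(m_0)+O(\delta/n).$$
Using $\sigma'=\sigma(1-\sigma)$, $\sigma''=\sigma'(1-2\sigma)$, and $2/\tau=1-\delta$,
$$2s'(m_0)+m_0s''(m_0)=\tau^2\,\frac\delta8\Big(1-\frac\delta8\Big)\Big[\Big(1-\frac\delta4\Big)^2-(1-\delta)\Big]\ge\frac{\tau^2\delta^2}{20}.$$
As $\delta/4\le1-m_0^2\le\delta/2$, inequality (22) gives
$$\kappa\ge\frac{\tau^2\delta^3}{80}-\frac{C_0\delta^2}{n}$$
for a universal constant $C_0$.

If $n\ge2$ and $n\delta\ge40C_0$, then $\kappa\ge\tau^2\delta^3/160$. The better of this prior and the prior in (21) therefore achieves $\kappa\ge c(\tau^2\delta^3+\tau\varepsilon^2)$. If $n=1$ or $n\delta<40C_0$, then $\tau^2\delta^3\le C/n^3\le C\tau\varepsilon^2$, and (21) alone suffices.

**Step 4: The case $\tau>64$ and $n\ge4096$.** Let $w=16\max\{1/\tau,1/\sqrt n\}\le1/4$ and $a=\tau(1-w)/2$. By Chebyshev's inequality, $|\bar Z-m|\le w/4$ with probability at least $15/16$. On this event, $a-\tau\bar Z\ge4$ if $m=\frac12-w$, and $a-\tau\bar Z\le-4$ if $m=\frac12$. Since $1/16+e^{-4}<0.1$,
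$$A(\tfrac12-w)\ge0.9\qquad\text{and}\qquad A(\tfrac12)\le0.1.$$
Therefore
$$G(\tfrac12-w)-2G(\tfrac12)+G(\tfrac12+w)\ge\frac{0.9}{4}-0.1=\frac18.$$
Hence $G''(m)\ge1/(8w^2)$ for some $m\in[1/4,3/4]$, and (22) gives $\kappa\ge c\min\{n,\tau^2\}$. Finally, $\rho\le2\min\{n,\tau^2\}$, because $\tau\varepsilon^2\le\tau^2$ when $1\le\tau^2\le n$.

The cases above cover all pairs $(n,\lambda)$. ∎
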